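# A subexponential algorithm to solve a nonconvex bilevel programming problem with Gaussian constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global solution of a nonlinear bilevel programming (NBLP) problem with $n$ variables, divided arbitrarily between the two levels. The upper-level functions are polynomials of fixed degree $D$. The lower-level objective is a polynomial of degree $D$ in the follower's variables and is Lipschitz in the leader's variables. These functions are otherwise arbitrary and need not be convex. Only the $m\ge(4D+1)n$ affine lower-level constraints are random: they are Gaussian, independent of the functions, and conditioned to define a nonempty bounded set.

Suppose that $m$, $1/\varepsilon$ and the Lipschitz constants are polynomial in $n$, and that there are $n^{o(1)}$ upper-level constraints. We prove that, with probability $1-O(1/n)$, a feasible problem is solved globally to accuracy $\varepsilon$ in $\exp(n^{2/3+o(1)})$ steps. No algorithm that accesses the lower-level objective through evaluations has a smaller exponent for all divisions of the variables. If that objective is a polynomial of degree $D$ in all variables and is convex in the follower's variables, an exact solution is found within the same bound.

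**Keywords:** nonlinear bilevel programming problem; global optimization; average-case complexity; random polytope; high-point relaxation

**Mathematics Subject Classification:** 90C26, 90C60, 52A22, 14P10

## 1. Introduction

Bilevel programming models a leader whose decision is answered optimally by a follower. It is NP-hard for linear data [5] and $\Sigma_2^p$-hard for polynomial data [6]. Convergent global methods exist for nonconvex problems [16, 19]. Complexity guarantees are known for special structures, such as a follower with few variables [9, 14]. We know of no subexponential guarantee for nonconvex problems in which both levels are large, even for random instances.

We consider the optimistic NBLP problem

$$\begin{aligned}\min_{t,y}\quad & f_u(t,y)\\ s.t.\quad & g_u(t,y)\le 0,\\ & y\in\operatorname{argmin}_{y'}\{f_l(t,y'):(t,y')\in P\},\end{aligned}\tag{1.1}$$

where $x=(t,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $n=n_1+n_2$, the map $g_u$ has $m_1$ components, and

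$$P=\{x:Ax\le b\}=\{x:a_i^Tx\le b_i,\ i=1,\dots,m\}.$$

Let $P_t$ be the set of points of $P$ whose first block is $t$, and let $V(t)=\min_{P_t}f_l$. Let $f^*$ be the optimal value of (1.1), with $f^*=+\infty$ if the problem is infeasible. As in [19], a point $x=(t,y)\in P$ is an *$\varepsilon$-solution* if

$$g_u(x)\le\varepsilon,\qquad f_l(x)\le V(t)+\varepsilon,\qquad f_u(x)\le f^*+\varepsilon .$$

El-Sobky and Ashry [12] aim to solve NBLP problems, convex or not, by applying an interior-point trust-region method to one smooth problem. Their reformulation keeps the follower's stationarity equation but omits the sign and complementarity conditions on its multipliers. If the columns of $A$ belonging to $y$ are independent, that equation is always solvable. What remains is the high-point relaxation

$$\min\{f_u(x):x\in P,\ g_u(x)\le0\}.\tag{1.2}$$

Problems (1.1) and (1.2) are not equivalent in general. For example, if the follower minimizes $y$ on $[0,1]$ and $f_u=-y$, then (1.1) gives $y=0$ and (1.2) gives $y=1$. This raises two questions. When can the follower typically be ignored, and how much work is needed when it cannot?

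We answer them for arbitrary objectives of bounded degree and Gaussian constraints. Put

$$\beta=m_1+\log n,\qquad \nu=(n^2\beta)^{1/3},\qquad L=\log(m\Lambda/\varepsilon),$$

where $\Lambda$ is a Lipschitz constant and $0<\varepsilon\le1$. Under assumptions $A_1$–$A_3$ of Section 3.1 we prove the following.

- With probability $1-O(1/n)$, problem (1.1) is solved globally to accuracy $\varepsilon$ in $\exp(O(\nu L^3))$ steps, for every $n_1$ and $n_2$ (Theorem 3.1).
- For a suitable $n_1$ of order $n^{2/3}$, with $m_1=0$ and $\Lambda,1/\varepsilon$ polynomial in $m$, every algorithm that only evaluates $f_l$ and its derivatives needs $2^{\Omega(n^{2/3})}$ evaluations (Theorem 3.2).
- If $f_l$ is a polynomial of bounded degree and is convex in $y$, an exact solution is found in $\exp(O(\nu\log^3m))$ steps with probability $1-O(1/n)$ (Theorem 4.1).

Some assumption on the constraints is needed. Minimizing a cubic polynomial on $[0,1]^n$ encodes 3-SAT, so a worst-case bound $2^{o(n)}$ would contradict the exponential time hypothesis.

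The main tool is Lemma 3.1. It states that a fixed polynomial map into $\mathbb R^r$ typically takes all its values on $P$ already on the faces of dimension $O(r\log n)$. For linear maps, the corresponding fact is the existence of basic feasible solutions.

Several ingredients come from earlier work. Counting over the directions of the inequalities is the classical method of average-case linear programming [1, 18], and our random polytope is an affine version of the random cell of [8]. The survival of faces under random projections is studied in [2, 10]. The null space argument in Lemma 3.2 is adapted from compressed sensing [13]. The exponent $2/3$ is related, through Gale duality, to Kabluchko's theorem that the Poisson zero cell in dimension $d$ has on average order $d^{3/2}$ facets [15]. The hidden bump in Theorem 3.2 is a standard device [21].

Norms are Euclidean unless indicated otherwise, and $n\ge3$. The letters $c$ and $C$ denote positive constants that depend only on $D$ and may change between lines. A *step* is a real arithmetic operation, a function evaluation, or the solution of a linear program with $O(n)$ variables and $O(m)$ constraints.

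Section 2 describes the algorithm, and Section 3 proves the upper and lower bounds. Section 4 applies the results to exact solution and to the reformulation of [12]. Section 5 discusses their limits.

## 2. A skeleton search algorithm

In this section $P$ is a simple polytope of dimension $n$, as it almost surely is in our model.

### 2.1. Skeleton and rigid faces

The *skeleton* $P^{(k)}$ is the union of the faces of $P$ of dimension at most $k$.

A face $F$ is *rigid* if $P_t=\{x\}$ for every $x=(t,y)\in F$. Equivalently, no $u\ne0$ satisfies $a_i^T(0,u)\le0$ for all constraints $i$ active on $F$. On a rigid face the follower has no choice, so its response is optimal whatever $f_l$ is.

### 2.2. Skeleton search technique

- How to discretize the skeleton

Fix $k\le n$ and $0<\eta<1$, and put $N_0=\lceil(k+1)/\eta\rceil$. Choose a point $p(F)$ in every face $F$ of dimension at most $k$. Let $\mathcal N$ consist of the points

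$$\frac{\sum_{i=0}^k j_i\,p(F_i)}{\sum_{i=0}^k j_i},$$

where $F_0\subset\dots\subset F_k$ are faces with $\dim F_i=i$, and the integers $0\le j_i\le N_0$ are not all zero.

A chain of faces is specified by a vertex and an ordered list of $k$ of its active constraints. If $P$ has $v(P)$ vertices, it follows that

$$|\mathcal N|\le v(P)\,n^k(N_0+1)^{k+1}.\tag{2.1}$$

The vertices are listed by searching the graph of $P$. Hence the work needed to construct $\mathcal N$ is polynomial in $m$ and the right side of (2.1).

**Lemma 2.1.** *Every $x\in P^{(k)}$ can be written as $x=(1-\eta)z+\eta p$ with $z\in\mathcal N$ and $p\in P$. The point $z$ lies in every face containing $x$.*

*Proof.* Take a $k$-face $F_k$ containing $x$. Then $x$ lies on a segment from $p(F_k)$ to a facet of $F_k$. By induction, $x$ is a convex combination $\sum\theta_ip(F_i)$ along some chain.

Define $z$ by $j_i=\lfloor N_0\theta_i\rfloor$. Since $\sum j_i\ge(1-\eta)N_0$, the coefficients of $(1-\eta)z$ do not exceed the $\theta_i$. The remaining coefficients sum to $\eta$ and define $p$. The last assertion follows from the definition of a face. □

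- How to test the follower's response

For $z=(t,y)\in\mathcal N$, estimate $V(t)$ by

$$\hat V(t)=\min\{f_l(z'):z'\in\mathcal N,\ \big((1-\eta)z'+\eta P\big)\cap P_t\ne\emptyset\}.\tag{2.2}$$

This takes $|\mathcal N|$ linear programs, and $z'=z$ always qualifies.

The constants $C_1,C_2$ in the algorithm are fixed in Section 3.

**Algorithm 2.1.** *(Skeleton search)*

**Step 0.** Set $\delta=\varepsilon/6$, $\eta=\delta/(2\Lambda n^3)$ and $k=\min\{n,\lceil C_2\nu L^2\rceil\}$.

**Step 1.** Construct $\mathcal N$.

**Step 2.** If $n_1\ge C_1\nu\log n$, accept the points $z=(t,y)\in\mathcal N$ with $g_u(z)\le\delta$ and $P_t=\{z\}$.

**Step 3.** If $n_1<C_1\nu\log n$, accept the points $z=(t,y)\in\mathcal N$ with $g_u(z)\le\delta$ and $f_l(z)\le\hat V(t)+4\delta$.

**Step 4.** Return an accepted point with the least value of $f_u$. If there is none, report infeasibility.

## 3. Global complexity theory

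### 3.1. General assumptions

Fix an integer $D\ge1$.

**[$A_1$]** We have $m\ge(4D+1)n$. The entries of $(A,b)$ are independent standard Gaussian variables, conditioned on $P$ being nonempty and bounded.

**[$A_2$]** The function $f_u$ and the $m_1\le n$ components of $g_u$ are polynomials of degree at most $D$. For every $t$, the function $f_l(t,\cdot)$ is a polynomial of degree at most $D$. These functions do not depend on $(A,b)$.

**[$A_3$]** The functions $f_u$, $f_l$ and the components of $g_u$ have Lipschitz constant at most $\Lambda\ge1$ on $\Omega=[-n^2,n^2]^n$.

Write $\mathbb P$ for the law in $A_1$, and $\mathbb E_0$ for expectation without the conditioning. For $\sigma\in\{\pm1\}^m$, let $P^\sigma$ be obtained by replacing each row $(a_i,b_i)$ by $\sigma_i(a_i,b_i)$. The hyperplanes are almost surely in general position, so exactly $\binom{m-1}{n}$ of the sets $P^\sigma$ are nonempty and bounded [7]. By symmetry, every event $\mathcal E$ satisfies

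$$\mathbb P(\mathcal E)=\binom{m-1}{n}^{-1}\mathbb E_0\,\#\{\sigma:P^\sigma\text{ is nonempty and bounded, and }\mathcal E\text{ holds for it}\}.\tag{3.1}$$

For $S\subset\{1,\dots,m\}$ with $|S|=n-j$, the flat $E_S=\{x:a_i^Tx=b_i,\ i\in S\}$ has dimension $j$. The number of such flats satisfies

$$\binom{m}{n-j}\Big/\binom{m-1}{n}\le2\Big(\frac{n}{m-n}\Big)^j\le2(4D)^{-j}.\tag{3.2}$$

We also use an auxiliary law $\mathbb P_d$, defined for $d\ne0$ as follows. Draw unconditioned Gaussian data and a uniform $n$-set $I$, and put $\bar x=A_I^{-1}b_I$. Flip rows outside $I$ so that $\bar x$ is feasible. Flip rows in $I$ so that $-d$ is a positive combination of the $a_i$, $i\in I$. This is the unique choice of signs for which $\bar x$ minimizes $d^Tx$ on $P$. Every bounded cell arises from exactly one $I$, so

$$\mathbb P(\mathcal E)\le2\,\mathbb P_d(\mathcal E).\tag{3.3}$$

Rejecting the unbounded outcomes gives an efficient way to sample from $A_1$.

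For a closed convex cone $K\ne\{0\}$ and a standard Gaussian vector $\gamma$, let $\operatorname{wd}(K)=\mathbb E\sup\{\gamma^Tw:w\in K,\ \|w\|=1\}$. Besides standard concentration inequalities, we use four published results.

**(F1)** [3] On a real algebraic set of dimension at most $r$ in $\mathbb R^p$, defined by polynomials of degree at most $D$, any $m$ polynomials of degree at most $D$ realize at most
$$\sum_{i\le r}\tbinom mi4^iD(2D-1)^{p-1}\le(5m)^r(2D)^p$$
sign vectors.

**(F2)** (Kashin, Garnaev and Gluskin; see [13, Chapters 9–10]) Let $W$ be a uniformly random subspace of codimension $q$ in $\mathbb R^s$, where $s\le n$. With probability at least $1-2e^{-cq}$, all $v\in W$ satisfy $\|v\|_1^2\ge(c_2q/\log n)\|v\|^2$. Here $c_2>0$ is absolute.

**(F3)** [20, Section 3.2] If $\Sigma$ is a $p\times p$ standard Wishart matrix with $N\ge p$ degrees of freedom and $g\ne0$ is fixed, then $\|g\|^2/(g^T\Sigma^{-1}g)$ has law $\chi^2_{N-p+1}$.

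**(F4)** [2, Theorem I] If a uniformly random subspace of codimension $q$ in $\mathbb R^n$ meets $K\setminus\{0\}$ with probability at most $1/2$, then $\operatorname{wd}(K)^2\le q+5\sqrt n$.

### 3.2. Technical lemmas

The first lemma confines the values of a polynomial map to a low-dimensional skeleton. Its proof uses only the random signs, and applies to every arrangement in general position.

**Lemma 3.1.** *Under $A_1$, let $\Phi:\mathbb R^n\to\mathbb R^r$ be a fixed polynomial map of degree at most $D$, and let $k\ge r$. Then*

$$\mathbb P\big(\Phi(P)\ne\Phi(P^{(k)})\big)\le2\,(100D^2n)^r\,2^{-k}.$$

*Proof.* Fix the arrangement. For $\ell\in\mathbb R^n$ and $|S|=n-j$, consider the equation

$$\ell+\nabla\Phi(x)\alpha+\sum_{i\in S}\lambda_ia_i=0,\qquad(x,\alpha,\lambda)\in E_S\times\mathbb R^r\times\mathbb R^S.\tag{3.4}$$

Its solution set is a fibre of a polynomial map from a space of dimension $n+r$ to $\mathbb R^n$. For almost every $\ell$, this fibre has dimension at most $r$. For almost every $\ell$ it also contains no point with more than $r$ vanishing $\lambda_i$, because such points form a set of dimension less than $n$. Fix one $\ell$ with both properties for all $S$.

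The $a_i$, $i\in S$, are independent. Hence (3.4) expresses each $\lambda_i$ as a polynomial of degree at most $D$ in $(x,\alpha)$. Eliminating $\lambda$ leaves an algebraic set $Z_S\subset E_S\times\mathbb R^r$ of dimension at most $r$, defined in degree at most $D$.

Suppose that $P^\sigma$ is nonempty and bounded, and that some $\theta\in\Phi(P^\sigma)$ is not attained on its $k$-skeleton. The skeleton is compact. Therefore, for large $\rho$, a minimizer $x$ of

$$\ell^Tx+\rho\|\Phi(x)-\theta\|^2$$

over $P^\sigma$ lies outside the skeleton. Its active set $S$ has size $n-j$ with $j>k$. Put $\alpha=2\rho(\Phi(x)-\theta)$. The Karush–Kuhn–Tucker (KKT) conditions give $(x,\alpha)\in Z_S$ and

$$\sigma_i\lambda_i\ge0\quad(i\in S),\qquad\sigma_i(b_i-a_i^Tx)>0\quad(i\notin S).$$

Thus the signs of $m$ polynomials at a point of $Z_S$ determine all but at most $r$ entries of $\sigma$. By (F1), each $S$ accounts for at most $2^r(5m)^r(2D)^{j+r}$ vectors $\sigma$.

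Put $u=2Dn/(m-n)$. Then $u\le1/2$ and $20Dmu\le50D^2n$. By (3.1) and (3.2), the probability is at most

$$2\sum_{j>k}u^j(20Dm)^r\le2\sum_{j>k}2^{-(j-r)}(50D^2n)^r=2(100D^2n)^r2^{-k}.\qquad\square$$

The next lemma shows that the feasible cone at a KKT point is narrow, uniformly in the gradient of the objective.

**Lemma 3.2.** *Let $s=n-j$ and $0\le j\le q\le s$. Let $\alpha_1,\dots,\alpha_s$ be independent standard Gaussian vectors in $\mathbb R^{n+1}$, and condition on their span $H$. Fix $g\in H\setminus\{0\}$ and a subspace $Y$ of codimension $q$ in $H$. Define $\lambda$ by $\sum\lambda_i\alpha_i=g$, and put*

$$K=\{w\in H:\lambda_i\alpha_i^Tw\ge0\text{ for all }i\}.$$

*Then $K\cap Y\ne\{0\}$ with probability at most $C\,2^{j/2}\exp\big(-cq^3/(n^2\log^2n)\big)$.*

*Proof.* We may assume $0<q<s$. Identify $H$ isometrically with $\mathbb R^s$, and let $R$ be the matrix of $w\mapsto(\alpha_i^Tw)_i$. The factors in the singular value decomposition of a Gaussian matrix are independent, and the orthogonal factors are uniform. Hence, given $H$, we have $R=O\Sigma^{1/2}$, where $\Sigma$ is Wishart with $n+1$ degrees of freedom and $O$ is an independent uniform orthogonal matrix.

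Put $W=RY$. Let $\Pi$ be the orthogonal projection onto $W$, and let $\theta$ be the angle between $\lambda=R^{-T}g$ and $W$. Then

$$\|\lambda\|^2=g^T\Sigma^{-1}g,\qquad\|\Pi\lambda\|^2=\max_{w\in Y\setminus\{0\}}\frac{(g^Tw)^2}{w^T\Sigma w}.$$

Apply (F3) to $\Sigma$ and to its compression to $Y$. The projection of $g$ onto $Y$ has norm at most $\|g\|$, so $\cos^2\theta\le X_1/X_2$, where $X_1\sim\chi^2_{j+2}$ and $X_2\sim\chi^2_{j+q+2}$.

Put $\omega=c_1q/(n\log n)$, with $c_1\le1/10$ chosen below. If $\cos\theta>\omega$, then $X_2<q/2$ or $X_1>\omega^2q/2$. Thus $\cos\theta\le\omega$ except with probability at most

$$e^{-cq}+2^{j/2+1}e^{-\omega^2q/8}.\tag{3.5}$$

Write $\hat\lambda=\lambda/\|\lambda\|$. We have

$$\Pi\hat\lambda=\cos^2\theta\,\hat\lambda+\cos\theta\sin\theta\,h,$$

where $(\hat\lambda,h)$ is a uniform orthonormal pair, by the invariance of $O$. Realize this pair by Gram–Schmidt orthogonalization of independent standard Gaussian vectors $\zeta,\xi\in\mathbb R^s$.

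Since $s\ge n/2$, the following holds except with probability $Ce^{-cn}$: both $\zeta$ and $\xi$ have norm at most $2\sqrt s$, and the part of $\xi$ orthogonal to $\zeta$ has norm at least $\sqrt s/2$. Then $|h_i|\le2|\xi_i|/\sqrt s+4|\hat\lambda_i|$. If also $\cos\theta\le\omega$, we obtain

$$|(\Pi\hat\lambda)_i|\le\frac{|\hat\lambda_i|}{2}+\frac{2\omega|\xi_i|}{\sqrt s},\qquad|\hat\lambda_i|\ge\frac{|\zeta_i|}{2\sqrt s}.\tag{3.6}$$

Suppose that $0\ne w\in K\cap Y$, and put $v=Rw\in W$. Then

$$\sum_i|\hat\lambda_i||v_i|=\hat\lambda^Tv=(\Pi\hat\lambda)^Tv.$$

By (3.6), this implies $\sum|\zeta_i||v_i|\le8\omega\sum|\xi_i||v_i|$. Consequently

$$\|v\|_1\le\sum_iU_i|v_i|\le\|U\|\,\|v\|,\qquad\text{where }U_i=\Big(1+|\xi_i|-\frac{|\zeta_i|}{8\omega}\Big)_+.$$

The subspace $W$ is uniform of codimension $q$. Outside the exceptional event in (F2), we therefore have $\|U\|^2\ge p$, where $p=c_2q/\log n$.

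Given $\xi_i$, the probability that $U_i>0$ is at most $8\omega(1+|\xi_i|)$. Hence $\mathbb E\,e^{U_i^2/8}\le1+C\omega$, with $C$ absolute. The $U_i$ are independent, so $\|U\|^2\ge p$ has probability at most $e^{C\omega n-p/8}$. For small $c_1$ this is at most $e^{-p/16}$. Adding the exceptional probabilities and using $q\le n$ proves the lemma. □

We now show that a leader with enough variables can ignore the follower's objective.

**Lemma 3.3.** *Under $A_1$ and $A_2$, let $n_1\ge C_1\nu\log n$, with $C_1$ sufficiently large. With probability $1-O(1/n)$, problem (1.2) is either infeasible or has a minimizer on a rigid face of dimension at most $3\beta$.*

*Proof.* Fix an integer $\rho\ge1$. Let $\ell$ be uniform in the ball of radius $1/\rho$, independently of the data, and put

$$\varphi(x)=f_u(x)+\rho\sum_{i=1}^{m_1}\big(g_{u,i}(x)\big)_+^2+\ell^Tx.$$

At each point, $\nabla\varphi$ is the gradient of one of $2^{m_1}$ polynomials of degree at most $2D$. By Sard's theorem, their critical points on a $j$-dimensional flat $E_S$ are almost surely nondegenerate. By Bézout's inequality, $\varphi|_{E_S}$ has at most $2^{m_1}(2D)^j$ critical points. If $j<n$, then almost surely $\nabla\varphi$ does not vanish on $E_S$, since the exceptional $\ell$ form a set of dimension at most $j$.

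Work with unconditioned data. Put $\alpha_i=(a_i,b_i)$ and $H=\operatorname{span}\{\alpha_i:i\in S\}$. The flat $E_S$ and the critical points of $\varphi$ on it depend only on $H$ and $\ell$. For a critical point $x$, the multipliers satisfy

$$\sum_{i\in S}\lambda_i\alpha_i=g,\qquad g=-\big(\nabla\varphi(x),\ \nabla\varphi(x)^Tx\big).$$

Given $H$ and $\ell$, the direction of $\lambda$ is uniform, so no $\lambda_i$ vanishes. Therefore $x$ is a KKT point with active set $S$ for at most one $P^\sigma$, and in that case $\sigma_i=\operatorname{sign}\lambda_i$ for $i\in S$.

Let $j\le3\beta$. Since $\beta\le2\nu$, we have $j\le n_1/2$ for large $C_1$. Almost surely, orthogonal projection onto $H$ is injective on $\{(0,u,0):u\in\mathbb R^{n_2}\}$. Its image $Y$ has codimension $q=n_1-j\ge n_1/2$ in $H$.

If the face of $P^\sigma$ with active set $S$ is not rigid, then the cone $K$ of Lemma 3.2 meets $Y\setminus\{0\}$. For large $C_1$, that lemma bounds the conditional probability of this event by $C2^{j/2}e^{-2\beta}$.

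Call $\rho$ *bad* if some minimizer of $\varphi$ on $P$ lies on no rigid face of dimension at most $3\beta$. By (3.1) and (3.2), the probability that $\rho$ is bad is at most

$$2^{m_1+1}\Big(\sum_{j\le3\beta}2^{-j}\,C2^{j/2}e^{-2\beta}+\sum_{j>3\beta}2^{-j}\Big)\le\frac Cn.$$

By Fatou's lemma, with probability at least $1-C/n$ there are infinitely many $\rho$ that are not bad. Their minimizers have a limit point in the compact union of the rigid faces of dimension at most $3\beta$. If (1.2) is feasible, comparison of $\varphi$ with its value at any feasible point shows that this limit point solves (1.2). □

The following estimate is used for both the upper and the lower bound.

**Lemma 3.4.** *Let $K$ be a fixed cone with $\operatorname{wd}(K)\le\sqrt N/20$, let $M\ge4N$, and put $\tau=4N/M$. Let $\gamma_1,\dots,\gamma_M$ be standard Gaussian vectors and $\zeta_1,\dots,\zeta_M$ absolute values of standard Gaussian variables, all independent. With probability at least $1-2e^{-cN}$, every unit vector $w\in K$ satisfies*

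$$\min_i\frac{\gamma_i^Tw}{\zeta_i}\le-\frac1{5\tau}.$$

*Proof.* The number of indices with $\zeta_i\le\tau$ is binomial with mean at least $2N$. Except with probability $e^{-cN}$, we can choose a set $T$ of $N$ such indices. Let

$$Z=\sup_{w\in K,\ \|w\|=1}\ \sum_{i\in T}\Big(\frac1{\sqrt{2\pi}}-(-\gamma_i^Tw)_+\Big).$$

Symmetrization and contraction [17, Chapters 4 and 6] give $\mathbb EZ\le2\sqrt N\operatorname{wd}(K)\le N/10$. The variable $Z$ is a $\sqrt N$-Lipschitz function of the $\gamma_i$, so $Z\le0.19N$ except with probability $e^{-cN}$. In that case every unit $w\in K$ has an index $i\in T$ with $\gamma_i^Tw\le-1/5$. □

The last lemma bounds the size of the skeleton.

**Lemma 3.5.** *Under $A_1$, with probability $1-O(1/n)$ we have $P\subset\Omega$ and $\log v(P)\le C\nu\log^3m$.*

*Proof.* Under $\mathbb P_d$, each coordinate of $\bar x$ is a standard Cauchy variable. Apply (3.3) to the $2n$ signed coordinate vectors $d$. This gives $\mathbb P(P\not\subset\Omega)=O(1/n)$.

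Now fix $d$ and work under $\mathbb P_d$. Put $q=\lceil C_1\nu\log n\rceil$ and $N=800q$. We show that every point of $P$ has at most $k'=101N\sqrt{\log m}$ active constraints outside $I$. Then the active set of each vertex differs from $I$ in at most $2k'$ indices, so $v(P)\le(m+1)^{2k'}$, as required. We may assume $N\le n$, since otherwise $k'>n$.

Let $H$ be the span of the rows $\alpha_i=(a_i,b_i)$, $i\in I$. Let $u$ be its unit normal in the direction $(-\bar x,1)$. After the sign flips, put

$$K=\{w\in H:\alpha_i^Tw\ge0,\ i\in I\}.$$

This is the cone of Lemma 3.2 for $j=0$ and $g=-(d,d^T\bar x)$. Average that lemma over a uniform subspace $Y\subset H$ of codimension $q$. For large $C_1$, the probability that $K\cap Y\ne\{0\}$ is $O(1/n)$. By Markov's inequality and (F4), with probability $1-O(1/n)$ we have

$$\operatorname{wd}(K)\le\sqrt{2q}=\sqrt N/20.$$

Condition on such rows in $I$.

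The other $M=m-n$ rows have the form $\alpha_i=\gamma_i+\zeta_iu$, with $\gamma_i\in H$ and $\zeta_i$ distributed as in Lemma 3.4. Except with probability $Ce^{-cN}$, the conclusion of that lemma holds together with the following two statements.

(a) At most $100N\sqrt{\log m}$ indices satisfy $\zeta_i\le15\tau\sqrt{\log m}$.

(b) For every $N$-set $T$ of indices outside $I$ and every unit $w\in K$, we have $-\sum_{i\in T}\gamma_i^Tw\le3N\sqrt{\log m}$.

The count in (a) is binomial with mean at most $48N\sqrt{\log m}$. For a fixed $T$ in (b), Gaussian concentration bounds the supremum over $w$ by $\sqrt N(\operatorname{wd}(K)+2\sqrt{N\log m})$, except with probability $m^{-2N}$. There are at most $m^N$ sets $T$.

At $\bar x$ no constraint outside $I$ is active. For any other $x\in P$, a positive multiple of $(-x,1)$ equals $w+\kappa u$ with a unit vector $w\in K$. The constraints outside $I$ then read

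$$\gamma_i^Tw+\kappa\zeta_i\ge0.$$

Lemma 3.4 gives $\kappa\ge1/(5\tau)$. Suppose that a set $T$ of $N$ active constraints had $\zeta_i>15\tau\sqrt{\log m}$. Then

$$-\sum_{i\in T}\gamma_i^Tw=\kappa\sum_{i\in T}\zeta_i>3N\sqrt{\log m},$$

which contradicts (b). Together with (a), this gives the bound $k'$. Inequality (3.3) transfers the result to $\mathbb P$. □

### 3.3. Fundamental complexity theorems

We first prove the upper bound.

**Theorem 3.1.** *Under $A_1$–$A_3$, with probability $1-O(1/n)$, Algorithm 2.1 stops after $\exp(O(\nu L^3))$ steps and either returns an $\varepsilon$-solution of (1.1) or correctly reports infeasibility. The implied constants depend only on $D$.*

*Proof.* Assume the conclusions of Lemma 3.5. By (2.1), $\log|\mathcal N|=O(\nu L^3)$, and the bound on the work follows. By $A_3$ and the choice of $\eta$, each problem function $f$ satisfies

$$|f((1-\eta)z+\eta p)-f(z)|\le\delta\qquad(z,p\in P).\tag{3.7}$$

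It suffices to prove two claims.

(i) Every accepted point $z=(t,y)$ satisfies $f_l(z)\le V(t)+\varepsilon$.

(ii) For every feasible point $x^*$ of (1.1), some accepted point $z$ satisfies $f_u(z)\le f_u(x^*)+\delta$.

*Case 1: $n_1\ge C_1\nu\log n$.* Claim (i) holds because $P_t=\{z\}$. For (ii), take the minimizer of (1.2) supplied by Lemma 3.3. It lies in $P^{(k)}$, since $k\ge3\beta$ for large $C_2$. Lemma 2.1 gives a point $z\in\mathcal N$ on the same rigid face. By (3.7), $z$ is accepted and $f_u(z)\le f_u(x^*)+\delta$.

*Case 2: $n_1<C_1\nu\log n$.* Fix a grid $G\subset[-n^2,n^2]^{n_1}$ with covering radius at most $\delta/(2\Lambda)$ and $\log|G|=O(n_1L)$. For each $\hat t\in G$, apply Lemma 3.1 to

$$\Phi_{\hat t}(t,y)=\big(t,\ f_u(t,y),\ g_u(t,y),\ f_l(\hat t,y)\big).$$

Here $r=n_1+m_1+2=O(\nu\log n)$. For large $C_2$, a union bound shows that $\Phi_{\hat t}(P)=\Phi_{\hat t}(P^{(k)})$ for all $\hat t\in G$, with probability at least $1-1/n$. This is trivial if $k=n$. Choosing $\hat t$ nearest to $t$, we obtain:

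$(*)$ For every $x\in P$ there is $x'\in P^{(k)}$ with the same values of $t$, $f_u$ and $g_u$, and with $|f_l(x')-f_l(x)|\le\delta$.

Let $t$ be the first block of a point of $\mathcal N$. By (3.7), each $z'$ qualifying in (2.2) gives a point of $P_t$ with value at most $f_l(z')+\delta$. In the other direction, apply $(*)$, Lemma 2.1 and (3.7) to a minimizer of $f_l$ on $P_t$. Together these give

$$V(t)-\delta\le\hat V(t)\le V(t)+2\delta.\tag{3.8}$$

Hence accepted points satisfy $f_l(z)\le V(t)+6\delta$, which is (i).

For (ii), let $x^*=(t^*,y^*)$ be feasible and take $x'$ from $(*)$. Write $x'=(1-\eta)z+\eta p$ with $z=(t,y)\in\mathcal N$. The map $w\mapsto(1-\eta)w+\eta p$ sends $P_t$ into $P_{t^*}$. Thus (3.7) gives $V(t^*)\le V(t)+\delta$, and

$$f_l(z)\le f_l(x')+\delta\le V(t^*)+2\delta\le V(t)+3\delta\le\hat V(t)+4\delta.$$

Also $g_u(z)\le\delta$ and $f_u(z)\le f_u(x^*)+\delta$. So $z$ is accepted and (ii) holds. □

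Suppose that $m$, $\Lambda$ and $1/\varepsilon$ are polynomial in $n$. The bound is then $\exp(n^{2/3+o(1)})$ for $m_1=n^{o(1)}$, and it remains subexponential for $m_1\le n^a$ with any fixed $a<1$. The next theorem shows that the exponent $2/3$ is optimal when $f_l$ is accessed through evaluations.

**Theorem 3.2.** *There is $c_0>0$ with the following property for all large $n$. Let*

$$m\ge5n,\quad n_1=\lfloor c_0n^{2/3}\rfloor,\quad m_1=0,\quad D=1,\quad\Lambda=m^{16},\quad\varepsilon=m^{-7}.$$

*Consider any algorithm, possibly randomized, that knows $A$, $b$ and $f_u$, and accesses $f_l$ only through its values and derivatives at no more than $2^{n_1}/10$ points. There are smooth functions $f_u,f_l$ satisfying $A_2$ and $A_3$ for which, under $A_1$, it fails to return an $\varepsilon$-solution with probability at least $1/2$.*

*Proof.* Let $d$ be a standard Gaussian vector, put $f_u(x)=d^Tx$, and first work under $\mathbb P_d$. Let $\bar x=(\bar t,\bar y)$ be the minimizing vertex, and let $Q$ be the projection of $P$ onto the $t$-space.

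*The point $\bar t$ is usually interior to $Q$.* Consider the unflipped Gaussian matrix with rows $d$ and $a_i$, $i\in I$, indexed by $0,\dots,n$. Let $\lambda$ span its left kernel, and let $B$ consist of its last $n_2$ columns. By orthogonal invariance, we may write

$$\ker B^T=\mathbb R\lambda+\operatorname{range}\Gamma,$$

where $\lambda\in\mathbb R^{n+1}$ and $\Gamma\in\mathbb R^{(n+1)\times n_1}$ are independent and standard Gaussian. Denote the rows of $\Gamma$ by $\gamma_i^T$. The flips on $I$ are $\sigma_i=\operatorname{sign}(\lambda_i/\lambda_0)$.

Suppose that $\bar t$ is a boundary point of $Q$. Then the normal cone of $P$ at $\bar x$ contains a nonzero vector whose $y$-block vanishes. After a change of sign if necessary, its coefficients give $0\ne\mu\in\ker B^T$ with $\mu_0=0$ and all $\mu_i/\lambda_i\ge0$.

Write $\mu=s\lambda+\Gamma w$. Since $\mu_0=0$, we have $w\ne0$, and we normalize $\|w\|=1$. Then $s=-\gamma_0^Tw/\lambda_0$, so

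$$\gamma_i^Tw/\lambda_i\ge-\|\gamma_0\|/|\lambda_0|\qquad(i=1,\dots,n).$$

Apply Lemma 3.4 to the pairs $(\operatorname{sign}(\lambda_i)\gamma_i,\ |\lambda_i|)$, with $K=\mathbb R^{n_1}$, $N=400n_1$ and $M=n$. Except with probability $o(1)$, it forces

$$|\lambda_0|\le8000\,n_1\|\gamma_0\|/n\le16000\,c_0^{3/2}.$$

For small $c_0$ and large $n$, it follows that $\bar t$ is interior to $Q$ with probability at least $0.98$.

*An opposed follower creates a gap.* With probability $1-o(1)$, the following also hold:

- $\|d\|$, $\|A_I^{-1}\|$ and all $\|a_i\|$ are at most $m$;
- all multipliers on $I$ and all slacks of $\bar x$ outside $I$ are at least $m^{-2}$.

Indeed, $\|A_I^{-1}\|/\sqrt n$ is bounded in probability [11]. Before flipping, the multipliers are standard Cauchy variables and the slacks have densities bounded by one. By (3.3), these bounds and the interiority of $\bar t$ hold together with probability at least $0.9$ under $A_1$. Assume that they do.

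Any vertex $x\ne\bar x$ has an active constraint outside $I$, so $\|x-\bar x\|\ge m^{-3}$. Its slack vector on $I$ is nonnegative and has norm at least $m^{-4}$. Therefore $d^Tx\ge d^T\bar x+m^{-6}$.

The concave function $t\mapsto\max_{P_t}d^Tx$ attains its minimum at a vertex $t'$ of $Q$. The set $P_{t'}$ is a face of $P$ that does not contain $\bar x$. Thus

$$\max_{x\in P_t}d^Tx\ge d^T\bar x+m^{-6}\qquad(t\in Q).\tag{3.9}$$

On the other hand, consider the ball of radius $m^{-11}$ about $\bar x-m^{-10}A_I^{-1}\mathbf 1$. It satisfies the constraints in $I$ and lies within $m^{-8}$ of $\bar x$. Hence it is contained in $P$, and $d^Tx\le d^T\bar x+m^{-7}$ on it.

*A cooperative follower can be hidden.* Put $h=m^{-12}$. For $z\in\{0,1\}^{n_1}$, take a smooth function $\psi_z:\mathbb R^{n_1}\to[0,2]$ that equals $2$ on the lattice $h(z+2\mathbb Z^{n_1})$, is supported within distance $h/3$ of it, and satisfies $\|\nabla\psi_z\|\le10/h$. These $2^{n_1}$ functions have disjoint supports. Set

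$$f_l(x)=(\psi_z(t)-1)\,d^Tx.$$

Assumptions $A_2$ and $A_3$ hold when $\|d\|\le m$.

Each lattice meets the projection of the ball above, since $h\sqrt{n_1}\le m^{-11}$. At such a lattice point the follower minimizes $d^Tx$, so $f^*\le d^T\bar x+m^{-7}$. Outside the support of $\psi_z$ the follower maximizes $d^Tx$. There, by (3.9), every $\varepsilon$-optimal response satisfies

$$d^Tx\ge d^T\bar x+m^{-6}-\varepsilon>f^*+\varepsilon.$$

So every $\varepsilon$-solution has $t\in\operatorname{supp}\psi_z$.

Run the algorithm with the reference objective $f_l=-d^Tx$. Its queries and output meet at most $2^{n_1}/10+1$ of the supports. For uniform $z$ and large $n$, they miss $\operatorname{supp}\psi_z$ with probability at least $0.8$. In that case the run with the true objective is identical, and it fails.

The probability of failure together with $\|d\|\le m$ is therefore at least $0.7$. Some fixed pair $(d,z)$ gives the theorem. □

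## 4. Application

We first consider a convex follower, for which the full KKT conditions are equivalent to lower-level optimality. Here the accuracy parameter can be removed.

**Theorem 4.1.** *Under $A_1$ and $A_2$, suppose that $f_l$ is a polynomial of degree at most $D$ in $(t,y)$ and is convex in $y$. Suppose that all polynomials are given by their coefficients. With probability $1-O(1/n)$, one can compute an exact global solution of (1.1) in real algebraic representation, or detect infeasibility, in $\exp(O(\nu\log^3m))$ steps.*

*Proof.* A polynomial can be minimized exactly over a set defined by $O(m)$ polynomial conditions of bounded degree in $p$ variables using $m^{O(p)}$ arithmetic operations [4, Chapter 14].

If $n_1\ge C_1\nu\log n$, minimize $f_u$ subject to $g_u\le0$ on each rigid face of dimension at most $3\beta$. By Lemma 3.3, the best result solves (1.1).

Otherwise, apply Lemma 3.1 to $\Phi=(t,f_u,g_u,f_l)$ with $k=O(\nu\log^2n)$. Feasibility and the objective value in (1.1) depend on $x\in P$ only through $\Phi(x)$. It is therefore enough to search $P^{(k)}$.

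For each face $F$ of dimension at most $k$, with active set $S$, minimize $f_u$ subject to

$$x\in F,\qquad g_u(x)\le0,\qquad\nabla_yf_l(x)+B_S^T\mu=0,\qquad\mu\ge0.$$

Here $B_S$ consists of the $y$-blocks of the rows in $S$. By convexity, the projections of these sets onto $x$ together form exactly the feasible part of $P^{(k)}$. The projections are compact, because finitely generated cones are closed.

Almost surely $B_S$ has full rank, so elimination leaves at most $n_1$ free multipliers. Each subproblem thus has at most $k+n_1$ variables. In both cases, Lemma 3.5 bounds the number of faces by $\exp(O(\nu\log^3m))$. □

We next return to the smooth reformulation of [12]. Under $A_1$ it almost surely has the same optimal value as (1.2).

For $n_1\ge C_1\nu\log n$, Lemma 3.3 shows that this value equals $f^*$ with probability $1-O(1/n)$. This holds for nonconvex polynomial upper-level data as in $A_2$, and for all follower objectives simultaneously.

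For $n_1=\lfloor c_0n^{2/3}\rfloor$, take $m_1=0$ and $f_u=-f_l=d^Tx$ with Gaussian $d$. Inequality (3.9) shows that the two values differ with probability at least $0.9$ for large $n$.

## 5. Concluding remarks

Under $A_1$–$A_3$, with polynomially bounded parameters and $n^{o(1)}$ upper-level constraints, the evaluation complexity of global NBLP over all divisions of the variables is $\exp(n^{2/3+o(1)})$. A leader with many variables can attain the relaxed optimum at a point where the follower has no choice. For a leader with few variables, both objectives can be searched on a skeleton of subexponential size.

The results have the following limits.

- The lower-level constraints are affine and Gaussian, and the other functions must not depend on them.
- The guarantee holds with high probability over the constraints. The algorithm does not certify its answer on a given instance, and we make no claim about its practical speed.
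- The lower bound uses a nonpolynomial dependence of $f_l$ on $t$. We do not know whether the exponent $2/3$ is optimal for explicitly given polynomials.
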